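# LIPSCHITZ MONOTONE EXTENSIONS AND THE COST OF LEAVING THE BOX

Claude

*Autonomous unpublished manuscript*

*Abstract.* The convergence theory of the penalty approach to a box constrained variational inequality uses an operator that is monotone outside the box, although the problem involves only its values inside. We characterize the operators, given on an arbitrary subset of $\mathbb R^n$, that have a monotone $L$-Lipschitz extension to $\mathbb R^n$. The criterion is exact, does not involve the dimension, and consists of one inequality for each finite electrical network.

We deduce that an explicit inequality between averages of the data determines the least $L$ within a factor $O(\sqrt n)$ on closed convex sets. For strictly monotone data at $m$ points the factor is $O(\log(mA))$, where $A$ is the ratio of the largest to the smallest monotonicity product. For bounded $A$ this is optimal up to a factor $O(\log\log m)$. For $\alpha$-strongly monotone $L$-Lipschitz operators on boxes, the least Lipschitz constant of a monotone penalized operator is $L^2/(4\alpha)+O(L)$ in the worst case.

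*Keywords:* box constrained variational inequality; penalty approach; monotone operator; Lipschitz extension; interpolation conditions

*MSC 2020:* 47H05, 47J20, 54C20, 65K15

## 1. Introduction

Box constrained variational inequalities describe many equilibrium models [6]. Monotonicity and Lipschitz continuity are the standard hypotheses for solving them. Projection methods that keep their iterates feasible need these properties only on the box.

Penalty methods [7], [8] work outside the box. Kebaili and Benterki [8] obtain their error estimate for an operator that is continuous and strongly monotone on all of $\mathbb R^n$. To apply it to an operator that is monotone only on the box, one must first extend the operator. The Lipschitz constant of the extension then enters the conditioning of the penalized equation.

Lipschitz maps extend by Kirszbraun's theorem [9], and monotone maps have maximal monotone, possibly multivalued, extensions [10]. For gradients of smooth convex functions with prescribed values, exact interpolation conditions are known [16], and Drori [4] showed that extension from a convex domain can increase the constant. For general operators, Ryu, Taylor, Bergeling and Giselsson [14] showed that monotonicity and a given Lipschitz bound cannot always be preserved together. Rubbens, Hendrickx and Taylor [13] derived stronger necessary conditions by an iterative procedure. To our knowledge, no closed-form necessary and sufficient condition was available, even up to a constant factor.

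We give such a condition and derive explicit estimates from it.

- ▷ For data on any set, complex networks determine the least Lipschitz constant of a monotone extension exactly. Real networks determine it within an absolute factor (Theorem 2.4).
- ▷ On a closed convex set, an inequality involving $n+2$ points determines it within $O(\sqrt n)$ (Theorem 3.2).
- ▷ For strictly monotone data at $m$ points in any dimension, an inequality between two averages determines it within a factor logarithmic in $m$ and in the spread of the data (Theorem 3.4). A factor of order $\log m/\log\log m$ is necessary (Example 4).
- ▷ For a strongly monotone Lipschitz operator on a box, penalization can square the condition number, whatever extension is used (Theorem 3.5).

The use of duality and harmonic interpolation follows Ball's approach to Lipschitz extension [1]. The complex case uses a discrete form of the saddle principle of Cherkaev and Gibiansky [3]. Lemma 3.3 is in the spirit of the localization of electrical flows in [15].

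Section 2 proves the network criterion, Section 3 the explicit estimates, and Section 4 the lower bounds. Section 5 lists what remains open.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm, and $t_\pm=\max(\pm t,0)$. On $\mathbb C^n$ the product is extended bilinearly, without conjugation.

**1.1. The problem BVIP and its extension problem.** For a box $C\subset\mathbb R^n$ and an operator $F\colon C\to\mathbb R^n$, the problem BVIP asks for $\bar x\in C$ with $\langle F(\bar x),x-\bar x\rangle\geqslant0$ for all $x\in C$. Its penalized equation is

$$E(x)=\widetilde F(x)+rB(x)=0,\qquad B(x)=x-\mathrm{Pr}_C(x),\tag{1.1}$$

where $r>0$, $\mathrm{Pr}_C$ is the projection onto $C$, and $\widetilde F$ extends $F$ to $\mathbb R^n$.

From now on, $S\subset\mathbb R^n$ is any nonempty set and $F\colon S\to\mathbb R^n$ is monotone:

$$D(x,y):=\langle F(x)-F(y),x-y\rangle\geqslant0\quad\forall\,x,y\in S.$$

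**Definition 1.1.** The *extension constant* $\Lambda(F)$ is the least Lipschitz constant of a monotone map $\mathbb R^n\to\mathbb R^n$ that equals $F$ on $S$. If there is no such Lipschitz map, $\Lambda(F)=\infty$.

A finite $\Lambda(F)$ is attained, by the Arzelà–Ascoli theorem. When $S=C$, every monotone $E$ in (1.1) has Lipschitz constant at least $\Lambda(F)$, since $B=0$ on $C$. Strong monotonicity needs no separate theory: the $\beta$-strongly monotone extensions of $F$ are the monotone extensions of $F-\beta I$, plus $\beta I$.

**1.1.1. Networks.** A *network* is a finite connected graph with edge weights $w_e>0$ and a nonempty set of *terminals*, each carrying a point of $S$. For a function $h$ on the nodes and an edge $e=uv$, put $\Delta h=h(u)-h(v)$. Define

$$\mathcal E(g,h)=\sum_e w_e\langle\Delta g,\Delta h\rangle,\qquad \mathcal Lh(u)=\sum_v w_{uv}\,(h(u)-h(v)).$$

The function $h$ is *harmonic* if $\mathcal Lh=0$ off the terminals. Equivalently,

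$$\mathcal E(g,h)=0\quad\text{whenever }g\text{ vanishes on the terminals}.\tag{1.2}$$

A *complex network* has complex weights with $\operatorname{Re}w_e>0$ and $\operatorname{Im}w_e\leqslant0$. In both cases any terminal values determine a unique harmonic function. Indeed, zero terminal values give $\operatorname{Re}\mathcal E(\bar h,h)=0$, and hence $h=0$.

In a real network, $X$ and $Y$ denote the harmonic functions with terminal values $x$ and $F(x)$. Let $x_1,x_2,\dots$ be the distinct points carried by the terminals. Let $\lambda_i$ be the harmonic function equal to $1$ on the terminals carrying $x_i$ and to $0$ on the others. Then $\lambda_i\geqslant0$, $\sum_i\lambda_i=1$, and

$$X=\sum_i\lambda_ix_i,\qquad Y=\sum_i\lambda_iF(x_i).$$

For $i\ne j$, summation by parts gives

$$c_{ij}:=-\mathcal E(\lambda_i,\lambda_j)=\sum_{u\text{ carrying }x_i}\ \sum_v w_{uv}\lambda_j(v)\geqslant0.\tag{1.3}$$

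Consequently,

$$c_i:=\mathcal E(\lambda_i,\lambda_i)=\sum_{j\ne i}c_{ij},\qquad \mathcal E(X,Y)=\sum_{i<j}c_{ij}D(x_i,x_j).\tag{1.4}$$

## 2. Theoretical aspect of the extension problem

Let $N(F)$ be the infimum of the numbers $N>0$ such that every real network satisfies

$$\sum_e w_e\big(\|\Delta Y\|^2-N^2\|\Delta X\|^2\big)_+\leqslant N\,\mathcal E(X,Y).\tag{2.1}$$

We will impose the Lipschitz condition on a family $\mathcal P$ of pairs of distinct points of $\mathbb R^n$. Two families are needed:

(P1) all pairs;

(P2) the pairs with at least one point in $S$.

**Lemma 2.1.** *Let $L>0$ and let $\mathcal P$ be (P1) or (P2). Consider any finite set $U\subset\mathbb R^n$ meeting $S$, and any numbers $a_e,b_e\geqslant0$ indexed by the pairs in $U$, with $a_e>0$ exactly when $e\in\mathcal P$. Suppose that there is always a map $G\colon U\to\mathbb R^n$, equal to $F$ on $U\cap S$, with*

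$$\sum_e\Big[a_e\big(L^2\|\Delta x\|^2-\|\Delta G\|^2\big)+b_e\langle\Delta G,\Delta x\rangle\Big]\geqslant0.\tag{2.2}$$

*Then $F$ has a monotone extension $T\colon\mathbb R^n\to\mathbb R^n$ such that $\|T(x)-T(y)\|\leqslant L\|x-y\|$ for all $\{x,y\}\in\mathcal P$.*

*Proof.* Fix $U$. Let $\Phi(G)$ be the vector with components $L^2\|\Delta x\|^2-\|\Delta G\|^2$ for $e\in\mathcal P$ and $\langle\Delta G,\Delta x\rangle$ for all $e$. These are concave in $G$, so $\{z;\ z\leqslant\Phi(G)\text{ for some }G\}$ is convex.

Suppose that for some $\eta>0$ this set misses $\{z;\ z>-\eta\}$. Separation gives multipliers $a_e,b_e\geqslant0$ for which the left side of (2.2) is bounded above by a negative constant. Increasing each $a_e$, $e\in\mathcal P$, by $\varepsilon$ raises that side by at most $\varepsilon L^2\sum_e\|\Delta x\|^2$. For small $\varepsilon$ this contradicts the hypothesis.

Thus $\Phi(G)>-\eta$ is solvable for every $\eta>0$. The solutions stay bounded as $\eta\to0$, because $\mathcal P$ pairs every point outside $S$ with a point of $U\cap S$. A cluster point satisfies $\Phi(G)\geqslant0$.

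Finally fix $x^0\in S$ and consider the product, over $x\in\mathbb R^n$, of the closed balls with center $F(x^0)$ and radius $L\|x-x^0\|$. The requirements on $T$ define closed subsets of this compact space. We have shown that they have the finite intersection property. □

**2.1. The network criterion.** The next two lemmas give the sufficiency and the necessity of (2.1).

**Lemma 2.2.** *If (2.1) holds for every real network, the conclusion of Lemma 2.1 holds for (P1) with $L=11N$. If (2.1) is assumed only with the sum restricted to edges having a terminal end, that conclusion holds for (P2).*

*Proof.* Dividing $F$ by $N$, we may take $N=1$. Given $U,a,b$, form the network on $U$ with terminals $U\cap S$ and weights $w_e=b_e+18a_e$, omitting zero weights. It is connected. Put

$$V=x-X,\qquad G=Y+4V.$$

Then $V=0$ and $G=F$ on the terminals, and

$$\|\Delta X\|^2\leqslant2\|\Delta x\|^2+2\|\Delta V\|^2,\qquad\|\Delta G\|^2\leqslant9\big(\|\Delta Y\|^2+2\|\Delta V\|^2\big).$$

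The hypothesis covers every edge with $a_e>0$. Together with (1.2), it gives

$$\begin{aligned}\mathcal E(G,x)&=\mathcal E(X,Y)+4\mathcal E(V,V)\\&\geqslant18\sum_ea_e\big(\|\Delta Y\|^2-\|\Delta X\|^2+4\|\Delta V\|^2\big)\\&\geqslant\sum_ea_e\big(2\|\Delta G\|^2-36\|\Delta x\|^2\big).\end{aligned}$$

Since $18\langle\Delta G,\Delta x\rangle\leqslant\|\Delta G\|^2+81\|\Delta x\|^2$, it follows that

$$\sum_eb_e\langle\Delta G,\Delta x\rangle\geqslant\sum_ea_e\big(\|\Delta G\|^2-117\|\Delta x\|^2\big).$$

This implies (2.2) with $L=11$. □

**Lemma 2.3.** *Let $L>0$. We have $N(F)\leqslant3s$ in each of the following cases:*

(i) *$F$ has a monotone $L$-Lipschitz extension $G$ to $\mathbb R^n$, and $s=2L$;*

(ii) *$S$ has finite diameter $d$, $F$ has such an extension $G$ to the closed $\delta$-neighborhood of the convex hull of $S$, where $\delta>0$, and $s=2L(1+d/\delta)$.*

*Proof.* At each node $u$ of a real network, the map

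$$z\mapsto Y(u)-G\big(X(u)+z/s\big)$$

is a contraction with factor $1/2$. In case (ii) it maps the ball $\|z\|\leqslant s\delta$ into itself, because $\|Y(u)-G(X(u))\|\leqslant Ld$. Let $z(u)$ be its fixed point. Then $z$ vanishes on the terminals and $G(X+z/s)=Y-z$.

Monotonicity of $G$ and (1.2) give

$$0\leqslant\mathcal E(Y-z,X+z/s)=\mathcal E(X,Y)-\mathcal E(z,z)/s.$$

The Lipschitz condition gives $\|\Delta Y\|\leqslant L\|\Delta X\|+\frac32\|\Delta z\|$, so

$$\|\Delta Y\|^2\leqslant s^2\|\Delta X\|^2+3\|\Delta z\|^2.$$

These two estimates yield (2.1) with $N=3s$. □

We can now state the main theorem.

**Theorem 2.4.** *Let $F$ be monotone on an arbitrary nonempty set $S\subset\mathbb R^n$.*

(i) *For $L>0$, we have $\Lambda(F)\leqslant L$ if and only if, in every complex network, the harmonic function $Z$ with terminal values $Lx+\mathrm iF(x)$ satisfies $\operatorname{Re}\mathcal E(Z,Z)\geqslant0$.*

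(ii) *$N(F)/6\leqslant\Lambda(F)\leqslant11\,N(F)$.*

*Proof.* Part (ii) follows from Lemmas 2.2 and 2.3.

For (i), write $w_e=a_e-\mathrm ib_e/(2L)$. If $x$ and $G$ are $\mathbb R^n$-valued functions on the nodes and $\zeta=Lx+\mathrm iG$, then $\operatorname{Re}\mathcal E(\zeta,\zeta)$ is the left side of (2.2).

Suppose that $T$ is a monotone $L$-Lipschitz extension. Take $x=\operatorname{Re}Z/L$ and $G=T(x)$. Then $\zeta=Z+\mathrm iV$, where $V$ is real and vanishes on the terminals. By (1.2),

$$0\leqslant\operatorname{Re}\mathcal E(\zeta,\zeta)=\operatorname{Re}\mathcal E(Z,Z)-\sum_ea_e\|\Delta V\|^2.$$

Hence $\operatorname{Re}\mathcal E(Z,Z)\geqslant0$.

Conversely, take $U,a,b$ as in Lemma 2.1 for (P1). Use the complete graph on $U$ with terminals $U\cap S$ and the above weights, and choose $G=\operatorname{Im}Z$. Now $\zeta=Z+V$, where $V$ is real and vanishes on the terminals. Therefore

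$$\operatorname{Re}\mathcal E(\zeta,\zeta)=\operatorname{Re}\mathcal E(Z,Z)+\sum_ea_e\|\Delta V\|^2\geqslant0,$$

and Lemma 2.1 applies. □

Each inequality in (i) is linear in the Gram matrix of the vectors $x_i$ and $F(x_i)$. This is the form used in performance estimation [14]. Networks with a single edge give the usual two-point conditions.

**Corollary 2.5.** *Let $C$ be a compact convex set of diameter $d$, and let $F$ be monotone and $L$-Lipschitz on its closed $\delta$-neighborhood, $\delta>0$. Then, in every dimension,*

$$\Lambda(F|_C)\leqslant66\,L\,(1+d/\delta).$$

*Proof.* Combine Lemma 2.3 (ii) with Theorem 2.4 (ii). □

## 3. Explicit tests and the penalized equation

For finitely supported probability measures $\mu,\nu$ on $S$, let $x_\mu$ and $F_\mu$ be the means of $x$ and $F(x)$ under $\mu$. Let $D(\mu,\nu)$ be the mean of $D$ under $\mu\otimes\nu$. Consider the inequality

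$$\|F_\mu-F_\nu\|^2\leqslant K^2\|x_\mu-x_\nu\|^2+K\,D(\mu,\nu).\tag{3.1}$$

Let $K(F)$ be the infimum of the $K>0$ for which (3.1) holds for all $\mu,\nu$. Define $K_0(F)\leqslant K(F)$ in the same way, with $\nu$ a point mass and $\mu$ supported on at most $n+1$ points.

Inequality (3.2) below is known from the theory of enlargements of monotone operators [2], [11]. We include its short proof.

**Lemma 3.1.** *Every monotone $L$-Lipschitz extension $G$ of $F$ to $\mathbb R^n$ satisfies*

$$\|G(x_\mu)-F_\mu\|^2\leqslant2L\,D(\mu,\mu).\tag{3.2}$$

*Moreover, $K(F)\leqslant16\Lambda(F)$.*

*Proof.* We may assume $L>0$. Put $V_\mu=D(\mu,\mu)/2$. Averaging $\langle G(y)-F(x),y-x\rangle\geqslant0$ under $\mu$ gives

$$\langle G(y)-F_\mu,y-x_\mu\rangle+V_\mu\geqslant0.$$

With $z=G(x_\mu)-F_\mu$ and $y=x_\mu-z/(2L)$, the first term is at most $-\|z\|^2/(4L)$. This proves (3.2).

Let $a=\|F_\mu-F_\nu\|$, $b=\|x_\mu-x_\nu\|$ and $D=D(\mu,\nu)$. Then

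$$V_\mu+V_\nu=D-\langle F_\mu-F_\nu,x_\mu-x_\nu\rangle\leqslant D+ab,$$

so (3.2) gives $a\leqslant Lb+\sqrt{8L(D+ab)}$. Hence $a^2\leqslant10Lab+8LD$, and therefore $a^2\leqslant100L^2b^2+16LD$. □

**3.1. Boxes and other convex sets.**

**Theorem 3.2.** *If $F$ is monotone on a nonempty closed convex set $C\subset\mathbb R^n$, then*

$$K_0(F)/16\leqslant\Lambda(F)\leqslant352\sqrt n\,K_0(F).$$

*In particular, if every restriction of $F$ to at most $n+2$ points has extension constant at most $L$, then $\Lambda(F)=O(\sqrt n\,L)$.*

*Proof.* Lemma 3.1 gives the lower bound and reduces the last assertion to the upper bound. Fix $K>K_0(F)$ and put $M=22K$. We construct the extension in three steps.

*Step 1: an extension controlled at the points of $C$.* The probability measures on a given finite set with a given barycenter form a polytope. Its vertices have at most $n+1$ atoms, and $\|F_\mu-F_\nu\|^2-KD(\mu,\nu)$ is convex in $\mu$. So (3.1) holds for all $\mu$ whenever $\nu$ is a point mass.

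On an edge from a terminal carrying $x_i$ to a node $v$, we therefore have

$$\big(\|\Delta Y\|^2-K^2\|\Delta X\|^2\big)_+\leqslant K\sum_j\lambda_j(v)D(x_i,x_j).$$

By (1.3) and (1.4), the weighted sum over these edges is at most $2K\mathcal E(X,Y)$. Lemma 2.2 gives a monotone extension $T$ with

$$\|T(x)-F(y)\|\leqslant M\|x-y\|\quad\forall\,x\in\mathbb R^n,\ y\in C.\tag{3.3}$$

A monotone map defined on $\mathbb R^n$ is continuous almost everywhere [12, Chapter 12], so $T$ is measurable.

*Step 2: smoothing.* Let $\xi$ be a centered Gaussian vector with covariance $I/n$. For $t\geqslant0$ put

$$H(x,t)=\mathbb E\,T(x+t\xi),\qquad g(x,t)=\mathbb E\,\langle T(x+t\xi),\xi\rangle.$$

Monotonicity of $T$ gives

$$\langle H(x,t)-H(x',t'),x-x'\rangle+\big(g(x,t)-g(x',t')\big)(t-t')\geqslant0.\tag{3.4}$$

In particular, $g(x,t)\geqslant g(x,0)=0$. Let $\rho(x)=\|B(x)\|$ be the distance to $C$. Define $G=F$ on $C$, and

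$$G(x)=H(x,\rho(x))+\frac{g(x,\rho(x))}{\rho(x)}\,B(x)\qquad(x\notin C).$$

The function $\rho$ is convex, with gradient $B/\rho$ outside $C$. Thus

$$\langle B(x)/\rho(x),x-x'\rangle\geqslant\rho(x)-\rho(x').$$

Since $g\geqslant0$, the product $\langle G(x)-G(x'),x-x'\rangle$ is at least the left side of (3.4) with $t=\rho(x)$ and $t'=\rho(x')$. Hence $G$ is monotone.

*Step 3: the Lipschitz constant.* Fix $x\notin C$, and put $t=\rho(x)$ and $h=T(x+t\xi)-F(\mathrm{Pr}_Cx)$. By (3.3), $\|h\|\leqslant Mt(1+\|\xi\|)$. As $\mathbb E\|\xi\|^2=1$ and $\mathbb E\|\xi\|^4\leqslant3$, we get

$$\big(\mathbb E\|h\|^2\big)^{1/2}\leqslant2Mt,\qquad\big(\mathbb E\langle h,\xi\rangle^2\big)^{1/2}\leqslant3Mt.$$

It follows that $g(x,t)\leqslant2Mt$ and $\|G(x)-F(\mathrm{Pr}_Cx)\|\leqslant4Mt$. Hence

$$\|G(x)-F(y)\|\leqslant5M\|x-y\|\quad\forall\,y\in C.\tag{3.5}$$

Differentiate in a direction $(v,\tau)$ of the variables $(x,t)$, with $\|v\|=1$ and $|\tau|\leqslant1$. The logarithmic derivative of the density of $x+t\xi$ is

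$$\sigma=\frac nt\Big(\langle\xi,v\rangle+\tau(\|\xi\|^2-1)\Big),\qquad\mathbb E\sigma=0,\quad\mathbb E\sigma^2\leqslant\frac{3n}{t^2}.$$

Therefore

$$\|\partial H\|=\|\mathbb E[h\sigma]\|\leqslant4M\sqrt n,$$

$$|\partial g|=\big|\mathbb E[\langle h,\xi\rangle\sigma]-t^{-1}\mathbb E\langle h,v+\tau\xi\rangle\big|\leqslant10M\sqrt n.$$

Both $\rho$ and $B$ are nonexpansive, so $B/\rho$ has pointwise Lipschitz constant at most $1/t$ at $x$. That of $G$ is then at most $16M\sqrt n$.

This bounds the increment of $G$ along any segment that misses $C$. A segment that meets $C$ can be split at a point of $C$, and (3.3) and (3.5) then apply. So $G$ is $352\sqrt n\,K$-Lipschitz. □

**3.2. Finite sets.** Here we need an estimate on all edges of a network.

**Lemma 3.3.** *In every real network, for $i\ne j$ and $R\geqslant1$,*

$$\sum_ew_e(\Delta\lambda_i\,\Delta\lambda_j)_-\leqslant2R\,c_{ij}+2\mathrm e^{-(R-1)/2}\sqrt{c_ic_j}.$$

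*Proof.* Write $a=\lambda_i$, $b=\lambda_j$ and $\ell=\log(a/b)\in[-\infty,\infty]$, with $\ell=0$ where $a=b=0$. Let $\theta$ be $\ell$ truncated to $[-R,R]$, and put $J_{uv}=a_ub_v-a_vb_u$. Then

$$\sum_vw_{uv}J_{uv}=b_u\mathcal La(u)-a_u\mathcal Lb(u).$$

This vanishes except at the terminals carrying $x_i$ or $x_j$. On the former it sums to $c_{ij}$ and $\theta=R$. On the latter it sums to $-c_{ij}$ and $\theta=-R$. Hence

$$\sum_{e=uv}w_eJ_{uv}(\theta_u-\theta_v)=2R\,c_{ij},\tag{3.6}$$

and every term of this sum is nonnegative.

Orient an edge with $\Delta a\,\Delta b<0$ so that $a_v=pa_u$ and $b_u=qb_v$ with $p,q\in[0,1)$. Then

$$|\Delta a\,\Delta b|=a_ub_v(1-p)(1-q)\leqslant a_ub_v(1-pq)^2\leqslant J_{uv}\min(1,\ell_u-\ell_v).$$

If $[\ell_v,\ell_u]$ meets $[1-R,R-1]$, the last minimum is at most $\theta_u-\theta_v$. By (3.6), such edges contribute at most $2Rc_{ij}$.

Put $\delta=\mathrm e^{1-R}$. On each remaining edge, either $b\leqslant\delta$ at both ends or $a\leqslant\delta$ at both ends. The function $b'=\min(b,\delta)$ equals $\delta b$ on the terminals, so (1.2) gives

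$$\mathcal E(b',b')\leqslant\mathcal E(b',b)=\delta c_j.$$

By the Cauchy–Schwarz inequality, edges of the first kind contribute at most $\sqrt{\delta c_ic_j}$. The second kind is symmetric. □

**Theorem 3.4.** *Let $S$ have $m\geqslant2$ points, and assume $D(x,y)>0$ for $x\ne y$. Define the spread $A=\max_{x\ne y}D(x,y)/\min_{x\ne y}D(x,y)$. Then, in every dimension,*

$$K(F)/16\leqslant\Lambda(F)\leqslant44\big(1+\log(mA)\big)K(F).$$

*Proof.* The lower bound is Lemma 3.1. Fix $K>K(F)$ and a real network. On any edge, the positive and negative parts of the vector $(\Delta\lambda_i)_i$ have equal mass. If this mass is nonzero, normalize them and apply (3.1). In all cases,

$$\|\Delta Y\|^2-K^2\|\Delta X\|^2\leqslant K\sum_{i<j}(\Delta\lambda_i\,\Delta\lambda_j)_-\,D(x_i,x_j).$$

By (1.4),

$$\sum_{i<j}2\sqrt{c_ic_j}\,D(x_i,x_j)\leqslant m\,(\max D)\sum_ic_i\leqslant2mA\,\mathcal E(X,Y).$$

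Sum over the edges and use Lemma 3.3 with $R=1+2\log(mA)$. This gives (2.1) with $N=(2R+2)K$, and Theorem 2.4 (ii) concludes. □

**3.3. Conditioning of the penalized equation.**

**Theorem 3.5.** *Let $0<\alpha<L$. Let $\Lambda^*$ be the supremum of $\Lambda(F)$ over all dimensions, all boxes $C$, and all $\alpha$-strongly monotone $L$-Lipschitz operators $F$ on $C$. Then*

$$\frac{L^2-\alpha^2}{4\alpha}\leqslant\Lambda^*\leqslant\frac{L^2}{4\alpha}+L.$$

*The lower bound is approached by smooth operators on planar rectangles. The upper bound holds for a penalized operator of the form (1.1).*

*Proof.* The upper bound comes from the known monotonicity of the normal map [17]. Take $E=F\circ\mathrm{Pr}_C+rB$ with $r=L^2/(4\alpha)$. It is $(L+r)$-Lipschitz. For $p=\mathrm{Pr}_Cx-\mathrm{Pr}_Cy$ and $b=B(x)-B(y)$ we have $\langle p,b\rangle\geqslant0$, so

$$\langle E(x)-E(y),x-y\rangle\geqslant\alpha\|p\|^2-L\|p\|\|b\|+r\|b\|^2\geqslant0.$$

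The lower bound is proved in Example 1. □

## 4. Examples

**4.1. Examples with fixed sizes.**

**Example 1.** Let $k$ be even, convex and smooth. On $C=[-1,1]\times[0,h]$ put

$$F(x)=\begin{pmatrix}\alpha x_1+x_2k'(x_1)\\ \alpha x_2-k(x_1)\end{pmatrix},\qquad F'(x)=\begin{pmatrix}\alpha+x_2k''&k'\\-k'&\alpha\end{pmatrix}.$$

This operator is $\alpha$-strongly monotone, and $\|F'\|\leqslant\sqrt{\alpha^2+k'^2}+hk''$. The uniform measure $\mu$ on $(\pm1,0)$ has $D(\mu,\mu)=2\alpha$. So (3.2) gives

$$\Lambda(F)\geqslant\frac{(k(1)-k(0))^2}{4\alpha}.$$

Take $k(t)=\gamma\sqrt{t^2+\eta^2}$ with $0<\gamma<\sqrt{L^2-\alpha^2}$ and $\eta>0$. Choose $h>0$ so small that $F$ is $L$-Lipschitz. Letting $\eta\to0$ and $\gamma\to\sqrt{L^2-\alpha^2}$ proves the lower bound in Theorem 3.5.

The same order occurs on a fixed square. For $k(t)=t^2$, $h=2$ and $\alpha\leqslant1$, the operator is $7$-Lipschitz and $\Lambda(F)\geqslant1/(4\alpha)$.

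**Example 2.** Let $F(x)=(2x_1x_2,-x_1^2)$ and $C=[-1,1]\times[\delta,\delta+2]$, with $0<\delta\leqslant1$. On the $\delta$-neighborhood of $C$, the operator is monotone and $12$-Lipschitz. Applying (3.2) to the uniform measure on $(\pm1,\delta)$ gives $\Lambda(F|_C)\geqslant1/(8\delta)$. So the order $Ld/\delta$ in Corollary 2.5 is optimal.

**4.2. Examples with variable sizes.**

**Example 3.** For $n\geqslant2$, let $S$ consist of the $n$ vertices and the centroid of a simplex in $\mathbb R^{n-1}\times\{0\}$. Let $F$ be zero at the vertices and the last unit vector at the centroid. Then $D\equiv0$.

Any $n$ of these points are affinely independent. On them, $F$ agrees with a monotone affine map $(x',x_n)\mapsto(-x_nv,\langle v,x'\rangle+c)$. Yet $\Lambda(F)=\infty$ by (3.2). Thus no test on a bounded number of points at a time decides extendability in all dimensions.

**Example 4.** We construct data at arbitrarily large numbers $m$ of points such that

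$$A\leqslant5,\qquad K(F)\leqslant1764,\qquad\Lambda(F)\geqslant c\,\frac{\log m}{\log\log m},\tag{4.1}$$

where $c>0$ is absolute.

*The network.* Let $R\geqslant2$ be an integer and $q=R^3$. By the Erdős–Sachs theorem [5], there is a connected $2q$-regular graph $\Gamma$ of girth at least $2R+6$ with $p\leqslant4(2q)^{2R+6}$ vertices. Orient it along an Euler tour. Each vertex $v$ then has a set $O^+(v)$ of $q$ out-neighbors and a set $O^-(v)$ of $q$ in-neighbors.

Replace each $v$ by two nodes $v^+,v^-$ joined with weight $1$. For each arc $v\to v'$, join $v^+$ to $v'^-$ with weight $1/q$. Let $\mathcal L_0$ be the operator $\mathcal L$ of this graph.

Attach to each of the $m=2p$ nodes its own terminal, with weight $1/R$. Any function $h$ on the nodes $v^\pm$ becomes harmonic when the terminals receive the values

$$\widehat h=h+R\,\mathcal L_0h.$$

*Claim.* For every $\theta\in\mathbb R^p$ with $\|\theta\|\leqslant1$, there is $a\in[-3,3]^p$ such that $h(v^\pm)=a_v\pm\theta_v$ satisfies $|\widehat h|\leqslant20$.

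To prove it, let $W=\{v;\ |\theta_v|>1/R\}$, so $|W|\leqslant R^2$. Let $d(v)$ be the distance from $v$ to $W$ in $\Gamma$. If $1\leqslant d(v)\leqslant R$, let $z$ be the nearest point of $W$, with ties broken by a fixed order. Put

$$a_v=\pm3\theta_z\big(1-d(v)/R\big),$$

according as the unique shortest path from $z$ to $v$ starts in $O^+(z)$ or $O^-(z)$. Otherwise put $a_v=0$. We have

$$\mathcal L_0h(v^\pm)=\frac1q\sum_{v'\in O^\pm(v)}\big(\pm3\theta_v+a_v-a_{v'}\big)\pm\frac1q\sum_{v'\in O^\pm(v)}\theta_{v'}.$$

The last term is at most $q^{-1/2}\leqslant1/R$ in absolute value.

Call a neighbor $v'$ of $v$ *exceptional* if it lies on the shortest path from $v$ to a point of $W$ within distance $R+2$. At most $R^2$ neighbors are exceptional. Each corresponding summand is at most $9$ in absolute value, so together they contribute at most $9/R$.

For any other neighbor $v'$, the girth bound shows that the distance to each of those points of $W$ increases by exactly one. The remaining points of $W$ are at distance at least $R+2$ from $v'$. There are two cases.

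- ▷ If $v\in W$, then $a_v=0$ and $a_{v'}=\pm3\theta_v(1-1/R)$.
- ▷ If $v\notin W$, then $|\theta_v|\leqslant1/R$ and $|a_v-a_{v'}|\leqslant3/R$.

In both cases the summand is at most $6/R$ in absolute value. Hence $|\mathcal L_0h|\leqslant16/R$. Since $|h|\leqslant4$, the claim follows.

*The data.* Let $\mathbf e_v$ be the unit vectors of $\mathbb R^p$, and put $M=3\sqrt p$ and

$$\iota(v^\pm)=\mathbf e_v,\qquad\gamma(v^\pm)=\pm\mathbf e_v,\qquad\varphi(v^\pm)=\frac1R\Big(\mathbf e_v-\sum_{v'\in O^\pm(v)}\mathbf e_{v'}\Big).$$

The terminal attached to the node $u$ carries the point $x_u\in\mathbb R^{2p}$, where

$$x_u=\big(M\widehat\iota(u),0\big),\qquad F(x_u)=\big(\varphi(u)/M,\widehat\gamma(u)\big).$$

Here $\widehat\iota(v^\pm)=(1+R)\mathbf e_v-(R/q)\sum_{v'\in O^\pm(v)}\mathbf e_{v'}$.

The product $\langle\varphi(u),\widehat\iota(u')\rangle$ equals $2+1/R$ if $u'=u$, and $1+1/R$ if $u'$ is the other copy of the same vertex. Otherwise it lies in $[-1-1/R-1/q,\,1/q]$, because two vertices have at most one common neighbor. It follows that

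$$2\leqslant D(x_u,x_{u'})\leqslant10\quad\text{for }u\ne u'.$$

So $F$ is strictly monotone and $A\leqslant5$.

*The bound on $K(F)$.* For a unit vector $\theta$, the claim gives

$$\langle\theta,\widehat\gamma(u)\rangle=\widehat h(u)-\langle a,\widehat\iota(u)\rangle,\qquad\|a\|\leqslant M.$$

Also $\|\varphi(u)\|\leqslant M$. Therefore

$$\|F_\mu-F_\nu\|\leqslant\|x_\mu-x_\nu\|+21\|\mu-\nu\|_1.$$

The measures $(\mu-\nu)_\pm$ have disjoint supports and mass $\|\mu-\nu\|_1/2$, so $D(\mu,\nu)\geqslant\|\mu-\nu\|_1^2/2$. Squaring now gives (3.1) with $K=1764$.

*The bound on $\Lambda(F)$.* In our network $X=(M\iota,0)$ at the nodes $v^\pm$, and the second block of $Y$ there is $\gamma$. On each of the $p$ edges $v^+v^-$ we have $\Delta X=0$ and $\|\Delta Y\|^2\geqslant4$.

By (1.3), each $c_i\leqslant1/R$, so (1.4) gives $\mathcal E(X,Y)\leqslant10p/R$. Thus (2.1) forces $N(F)\geqslant2R/5$, and $\Lambda(F)\geqslant R/15$ by Theorem 2.4. Since $\log m=O(R\log R)$, this proves (4.1).

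**4.3. Comments.** In Example 1 the bound holds for every extension and for every penalty operator vanishing on $C$. No extension has a modulus of strong monotonicity above $\alpha$. So if $\kappa=L/\alpha$ is large, the ratio of the Lipschitz constant to the modulus is at least about $\kappa^2/4$ for every strongly monotone penalized operator. This is a statement about conditioning, and it gives no iteration lower bound for arbitrary solvers.

Example 4 shows that (3.1) cannot replace the networks in Theorem 2.4 (ii), even when all monotonicity products are comparable.

## 5. Conclusion

Network inequalities characterize the restrictions of Lipschitz monotone operators to arbitrary sets. On convex sets and on finite strictly monotone data they reduce to the explicit test (3.1), within the stated factors. For the penalty approach, monotonicity outside the box can cost a squaring of the condition number. If the box has diameter $d$ and the operator is already monotone and Lipschitz on a margin $\delta$ around it, the extension costs only a factor $O(1+d/\delta)$.

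Three questions are not settled here: whether the factor in Theorem 3.2 must grow with $n$, whether $A$ can be removed from Theorem 3.4, and whether a test on boundedly many points determines $\Lambda(F)$ within a constant factor for arbitrary subsets of a fixed $\mathbb R^n$.
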